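# UNIVERSAL GIBBS INTERACTIONS AND UNIVERSAL STATIONARY LAWS

Claude

*Autonomous unpublished manuscript*

We construct one translation-invariant interaction on $\mathbb Z^d$ whose Gibbs kernels, truncated by range, converge almost surely to the conditional distributions of every stationary random field on a given countable alphabet. On a Polish alphabet the kernels converge in total variation exactly when conditional densities exist, and they always converge weakly along a set of truncations of density one. Absolute convergence of the energy cannot be required, already for four letters. We deduce that on a countable alphabet the finite-volume conditional probabilities of one stationary law interpolate every stationary field. For a finite alphabet and $d=1$ the same law also predicts every stationary process. For prediction alone, such a law exists on every Polish alphabet.

*AMS subject classifications.* 60G25, 60G60, 62M20, 82B05.
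*Key words and phrases.* Universal prediction, interpolation, Gibbs measures, Bayesian mixtures, stationary fields.

## 1. Introduction

Consider a stationary random field $\{X_v\}_{v\in\mathbb Z^d}$ whose values lie in a Polish space $\mathscr X$ and whose law $P$ is unknown. For $d=1$, write $X^{-t}=(X_{-t},\dots,X_{-1})$ and let $X^-$ be the whole past. Cover (1975) asked, for binary processes, for estimates such that

$$\hat P(dx\mid X^{-t})\to P(dx\mid X^-)\quad\text{weakly almost surely, for every stationary }P. \tag{1}$$

Ornstein (1978) found such estimates for finite alphabets, and Algoet (1992, 1995) for Polish alphabets. Morvai, Yakowitz and Györfi (1996) gave a simpler construction.

These schemes count recurrences and do not come from a model of the process. Universal models, such as the mixtures of B. Ryabko (1988) and D. Ryabko (2010), are known to predict all finite-alphabet stationary processes in a time-averaged sense. Can the conditional distributions of one stationary law $Q$ satisfy (1)? Martingale convergence under $Q$ says nothing about the laws singular to $Q$, and these include all but countably many ergodic laws.

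The question is sharper for interpolation, where the target is $P(dx_V\mid X_{V^c})$ for a finite set $V$ [see Yu and Verdú (2006) for two-sided modeling]. Any positive one-sided kernel of finite memory on a finite alphabet defines a stationary chain. Two-sided kernels at different sites must instead be compatible, and positive kernels of finite range are compatible only if they derive from an energy. So we must ask whether one interaction can describe all stationary fields.

The known representation theorems treat one law at a time, under regularity assumptions. Sullivan (1973) and Kozlov (1974) assume positive continuous conditional probabilities. Even then a translation-invariant, uniformly absolutely summable interaction may fail to exist [Barbieri, Gómez, Marcus, Meyerovitch and Taati (2021)]. Maes, Redig and Van Moffaert (1999) assume almost sure continuity, and Külske (2001) treats joint measures of disordered spin systems. Külske, Le Ny and Redig (2004) showed that the variational principle can fail for interactions that converge only almost surely.

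We assume neither continuity nor positivity, and our interaction does not depend on $P$. Call $P(dx_V\mid X_{V^c})$ *dominated* by a nonrandom probability measure $\mu$ if it is almost surely absolutely continuous with respect to $\mu$. Let $\lambda$ be the reference measure fixed below. We prove the following.

- The truncated Gibbs kernels of one explicit interaction converge weakly almost surely to $P(dx_V\mid X_{V^c})$ along a set of truncations of density one. Under domination the whole sequence converges. It converges in total variation exactly when $\lambda^V$ dominates, as it always does on a countable alphabet (Theorem 1).
- On four letters, no interaction with this property has almost surely absolutely convergent energy differences under all $P$, even between letters of comparable conditional probability (Theorem 2).
- One stationary law interpolates every stationary field whose conditional distributions are dominated. On a finite alphabet it is also a universal code and, for $d=1$, satisfies (1) (Theorem 3).
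- On every Polish alphabet some stationary law satisfies (1), with no restriction on $P$ (Theorem 4).

Thus every stationary law on a countable alphabet solves the Dobrushin–Lanford–Ruelle equations of the same interaction, when its Gibbs kernel is understood as the almost sure limit of the truncations.

We construct finite-range Gibbs kernels that are nearly as good, uniformly in $P$, as the best estimate based on a smaller window. When each window contains all the data used at the preceding stage, the excess risks telescope. Several ingredients are borrowed. Such nested windows occur in Ornstein (1978) and Morvai, Yakowitz and Györfi (1996), and the refining finite fields come from Algoet. Averaging an energy over translates of a box goes back to Sullivan (1973). Our losses are those of pseudolikelihood [Besag (1975)] and noise-contrastive estimation [Gutmann and Hyvärinen (2012)].

**Notation.** Let $\Lambda_t=\{-t,\dots,t\}^d$ and $(T^vx)_u=x_{u+v}$. Fix increasing finite fields $\mathscr G_n$ of Borel sets such that every open set is a countable union of members of $\bigcup_n\mathscr G_n$. By the portmanteau theorem, convergence of probability measures on $\bigcup_n\mathscr G_n^V$ to a probability measure implies weak convergence on $\mathscr X^V$. Let $A_n$ be the set of atoms of $\mathscr G_n$. Write $[x]^n$ for the atom containing $x$, and apply this coordinatewise. By repeating fields we arrange that $|A_n|=O(n)$.

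Fix a probability measure $\lambda$ that charges all these atoms. On the real line one may use dyadic intervals and a normal law. A countable alphabet has the discrete topology, so $\lambda$ charges every letter. On a finite alphabet we take every $\mathscr G_n$ discrete and $\lambda$ uniform.

A *potential* is a bounded Borel function $\varphi$ of finitely many coordinates. If $x^a$ denotes $x$ with $x_V$ replaced by $a$, its Gibbs kernel is the probability measure

$$\gamma_V^\varphi(da\mid x)\ \propto\ \exp\Big\{-\sum_v\big[\varphi(T^vx^a)-\varphi(T^vx)\big]\Big\}\,\lambda^V(da). \tag{2}$$

An *interaction* is a sequence of potentials $\psi_n$. We regard $\psi_n$ as an energy attached to each translate of a cube, the cubes growing with $n$. Truncation by range then gives the potentials $\varphi_n=\psi_1+\dots+\psi_n$.

## 2. From risk bounds to almost sure convergence

Let $p$ be a vector of nonnegative weights on a finite set, of total mass $|p|\le1$, and let $\mu$ be a positive probability vector. We use the losses

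$$\ell_0(p,a)=-\log p(a),\qquad \ell_\mu(p,a)=\log\Big(1+\frac{\mu(a)}{p(a)}\Big)+\sum_b\mu(b)\log\Big(1+\frac{p(b)}{\mu(b)}\Big).$$

Both are nonnegative convex functions of the vector $\log p$. Jensen's inequality gives $\ell_\mu\le\log4+\ell_0$.

Put $\sigma(z)=z/(1+z)$. For any probability vector $g$,

$$\sum_a g(a)\big[\ell_\mu(p,a)-\ell_\mu(g,a)\big]\ \ge\ 2\sum_a\mu(a)\Big[\sigma\Big(\frac{p(a)}{\mu(a)}\Big)-\sigma\Big(\frac{g(a)}{\mu(a)}\Big)\Big]^2. \tag{3}$$

Indeed, the left side is the sum over $a$ of $g(a)+\mu(a)$ times the relative entropy between the Bernoulli laws with parameters $\sigma(g(a)/\mu(a))$ and $\sigma(p(a)/\mu(a))$, and Pinsker's inequality applies. In particular, for either loss the expected loss under $g$ is smallest at $p=g$.

Now let $Y$ be a random element of $\mathscr X^V$, and let finite fields $\mathscr F_n$ increase and generate $\mathscr F$. Let $g_n$ be the conditional distribution of $[Y]^n$ given $\mathscr F_n$. Let $p_n$ be $\mathscr F_{n+1}$-measurable positive weights on $A_n^V$ with $|p_n|\le1$. We call $\{p_n\}$ *competitive* for the loss $\ell$ if, for all large $n$,

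$$E\ell(p_n,[Y]^n)\le E\ell(g_n,[Y]^n)+\varepsilon_n,\qquad\text{where }\varepsilon_n\ge0\text{ and }\sum_n\varepsilon_n<\infty. \tag{4}$$

**LEMMA 1.**

*(i) If $\mathscr X$ is finite and $\{p_n\}$ is competitive for $\ell_0$, then $p_n/|p_n|\to P\{Y\in\cdot\mid\mathscr F\}$ almost surely.*

*(ii) If $\mathscr X$ is Polish and $\{p_n\}$ is competitive for $\ell_0$, then almost surely there is a set of integers of density one along which $p_n(B)/|p_n|\to P\{Y\in B\mid\mathscr F\}$ for all $B\in\bigcup_j\mathscr G_j^V$.*

*(iii) Let $\mu$ be a probability measure on $\mathscr X^V$ charging every atom of every $\mathscr G_n^V$. Suppose that $Y$ has a conditional $\mu$-density $f$ given $\mathscr F$ and that $\{p_n\}$ is competitive for $\ell_\mu$. Then almost surely*
$$f_n(a):=\frac{p_n([a]^n)}{\mu([a]^n)}\to f(a)\quad\mu\text{-almost everywhere and in }L^1(\mu).$$

PROOF. Let $D_n$ be the relative entropy of the conditional law of $[Y]^n$ given $\mathscr F_{n+1}$ with respect to $p_n/|p_n|$. Normalization decreases $\ell_0$, so (4) gives

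$$ED_n\le H([Y]^n\mid\mathscr F_n)-H([Y]^n\mid\mathscr F_{n+1})+\varepsilon_n .$$

The difference of entropies is a conditional mutual information. It can only increase when $[Y]^n$ is replaced by $[Y]^N$ with $N\ge n$. After this replacement the sum telescopes:

$$\sum_{n\le N}ED_n\le |V|\log|A_N|+O(1).$$

For finite $\mathscr X$ it follows that $D_n\to0$ almost surely. In general the bound is $O(\log N)$, so $\sum D_n/n<\infty$ almost surely. By Kronecker's lemma the averages of the $D_n$ tend to zero, and hence $D_n\to0$ along a set of density one. Pinsker's inequality and martingale convergence now give (i) and (ii).

For (iii), put $h_n(a)=g_n([a]^n)/\mu([a]^n)$ and $R_n=E\ell_\mu(g_n,[Y]^n)\in[0,\infty)$. Splitting the weights $p_n$ among the atoms of $\mathscr G_{n+1}^V$ in proportion to $\mu$ does not change the loss. Conditioning on $\mathscr F_{n+1}$ and using (3) and (4), we get

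$$2E\int[\sigma(f_n)-\sigma(h_{n+1})]^2\,d\mu\le R_n-R_{n+1}+\varepsilon_n .$$

Summing shows that $\sigma(f_n)-\sigma(h_{n+1})\to0$ almost everywhere for $P\otimes\mu$. Under this product measure, $h_n$ is the conditional expectation of a jointly measurable version of $f$ given $\mathscr F_n\otimes\mathscr G_n^V$. Thus $h_n\to f$, and therefore $f_n\to f$, almost everywhere. Finally $\int f_n\,d\mu\le1=\int f\,d\mu$, so

$$\int|f_n-f|\,d\mu\le2\int(f-f_n)^+d\mu\to0$$

by dominated convergence. □

## 3. A potential built from the rule of succession

We first bound the leave-one-out loss of Laplace's rule on an arbitrary sequence.

**LEMMA 2.** *Let $(c_i,y_i)$, $1\le i\le N$, belong to a product $\mathscr C\times\mathscr Y$ with $J$ elements, and put*

$$p_i(y)=\frac{1+\#\{j\ne i:\ c_j=c_i,\ y_j=y\}}{|\mathscr Y|+\#\{j\ne i:\ c_j=c_i\}}.$$

*For $\ell=\ell_0$ or $\ell=\ell_\mu$, and any probability vectors $b_c$ on $\mathscr Y$,*

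$$\sum_i\ell(p_i,y_i)\le\sum_i\ell(b_{c_i},y_i)+2J.$$

PROOF. Let $k=|\mathscr Y|$. Fix a value $c$ that occurs $r\ge1$ times, and let $\hat p$ be the empirical law of the corresponding $y_i$. For these indices,

$$p_i(y_i)\ge\frac{\hat p(y_i)}{1+k/r},\qquad p_i(y)\le\hat p(y)+\frac1r\quad\text{for all }y.$$

The function $z\mapsto\mu(y)\log(1+z/\mu(y))$ is increasing with slope at most 1. Hence $\ell(p_i,y_i)\le\ell(\hat p,y_i)+2k/r$ for either loss. On these indices the total loss of $\hat p$ is at most that of $b_c$. Sum over the indices and then over $c$. □

Let $A$ be a finite alphabet. For integers $m,K\ge1$ put

$$M=mK,\qquad N=K^d,\qquad J=|A|^{m^d}.$$

The *box* $W=\{0,\dots,M-1\}^d$ is the disjoint union of $N$ *tiles*, which are translates of $C=\{0,\dots,m-1\}^d$. Let $n_w(x)$ count the tiles on which $x\in A^W$ shows the pattern $w\in A^C$. Define

$$\nu(x)=\frac{(J-1)!}{(N+J-1)!}\prod_w n_w(x)!,\qquad \varphi(x)=-M^{-d}\log\nu(x_W). \tag{5}$$

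Here $\nu$ is the law of $N$ independent tiles whose common distribution is drawn uniformly from the simplex. Since multinomial probabilities are at most 1, every probability vector $b$ on $A^C$ satisfies

$$\nu(x)\ge(N+1)^{-J}\prod_w b(w)^{n_w(x)}. \tag{6}$$

For $u\in W$, partition $\mathbb Z^d$ into the boxes $u+Mz+W$, $z\in\mathbb Z^d$, and give these boxes independent laws $\nu$. Let $p_{u,V}$ be the resulting conditional distribution on $A^V$ given $x_{V^c}$. Put

$$\bar p_V(a)=\prod_{u\in W}p_{u,V}(a)^{1/M^d}.$$

Each translate of $W$ belongs to exactly one of these partitions. Together with the inequality between geometric and arithmetic means, this gives

$$\gamma_V^\varphi=\bar p_V/|\bar p_V|,\qquad |\bar p_V|\le1. \tag{7}$$

We also need the pressure

$$\operatorname{pr}(\varphi)=\lim_t|\Lambda_t|^{-1}\log\sum_{x\in A^{\Lambda_t}}\exp\Big\{-\sum_{v:\,v+W\subset\Lambda_t}\varphi(T^vx)\Big\}.$$

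**LEMMA 3.** *Given $A$, $\rho\ge1$ and $\varepsilon>0$, one can choose $m\ge\rho(1+\log|A|)/\varepsilon$ and $K$ so that the following hold for every stationary $A$-valued field.*

*(i) Let $\emptyset\ne V\subset\Lambda_\rho$, and let $g$ be the conditional law of $X_V$ given $X_{\Lambda_\rho\setminus V}$. For $\ell=\ell_0$ and for every $\ell=\ell_\mu$,*
$$E\ell(\bar p_V,X_V)\le E\ell(g,X_V)+\varepsilon .$$

*(ii) $E\varphi+\operatorname{pr}(\varphi)\le m^{-d}H(X_C)+\varepsilon$.*

PROOF. By convexity in $\log p$,

$$E\ell(\bar p_V,X_V)\le M^{-d}\sum_{u\in W}E\ell(p_{u,V},X_V). \tag{8}$$

Write $u=u'+mz$ with $u'\in C$ and $z\in\{0,\dots,K-1\}^d$. The tiles of the partition depend only on $u'$. As $z$ varies, a given tile occupies each of the $N$ positions in its box exactly once.

Suppose a set $U$ lies in one tile. Then $p_{u,U}$ is the estimate of Lemma 2, where $y_i$ is the pattern on the copy of $U$ in the $i$th tile of the box and $c_i$ is the pattern on the rest of that tile. By stationarity, averaging its expected loss over $z$ is the same as averaging over the tiles of one fixed box. Hence

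$$N^{-1}\sum_zE\ell(p_{u,U},X_U)\le E\ell(b,X_U)+2J/N \tag{9}$$

for every probability vector $b$ that is a function of the rest of the tile.

Call $u'$ good if $\Lambda_\rho$ lies in one tile. For good $u'$ we apply (9) with $U=V$ and $b=g$. The fraction of $u'$ that are not good is at most $2d\rho/m$.

For any $u'$, the tiles cut $V$ into pieces $V_1,\dots,V_s$. Changing the pattern of one tile from $w$ to $w'$ multiplies $\nu$ by $(n'_{w'}+1)/(n'_w+1)$, where $n'$ counts the other tiles in its box. Changing at most $s-1$ other tiles first alters each of these two terms by a factor between $1/s$ and $s$. The likelihood ratio for changing all $s$ pieces is therefore at most $s^{2s}$ times the product of the ratios for changing them separately. Summing over all replacements gives

$$\ell_0(p_{u,V},X_V)\le2s\log s+\sum_{i=1}^s\ell_0(p_{u,V_i},X_{V_i}).$$

Apply (9) to each piece with $b$ uniform, and recall that $\ell_\mu\le\log4+\ell_0$. If $N\ge J$, the average over $z$ of $E\ell(p_{u,V},X_V)$ is at most

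$$\Gamma=\log4+|\Lambda_\rho|\,\big(2\log|\Lambda_\rho|+\log|A|+2\big).$$

Since the losses are nonnegative, the right side of (8) is at most

$$E\ell(g,X_V)+2J/N+2d\rho\Gamma/m .$$

Choosing first $m$ and then $K$ large proves (i).

For (ii), take $b$ in (6) to be the law of $X_C$. This gives

$$E\varphi\le m^{-d}H(X_C)+M^{-d}J\log(N+1),$$

and the last term tends to zero as $K\to\infty$. It remains to show that $\operatorname{pr}(\varphi)\le0$. The exponential in the definition of the pressure is the geometric mean over $u$ of the product of $\nu$ over those boxes of partition $u$ that lie in $\Lambda_t$. Bound it by the arithmetic mean. Each partition leaves $O(t^{d-1})$ sites of $\Lambda_t$ uncovered, so the sum over $x$ is at most $\exp O(t^{d-1})$. □

## 4. The universal interaction

Put $\rho_1=1$. Given $\rho_n$, apply Lemma 3 with $A=A_n$, $\rho=\rho_n$ and $\varepsilon=2^{-n}$. Let $m_n$, $M_n$, $C_n$, $\tilde\varphi_n$ and $\bar p_{n,V}$ be the resulting objects. Set

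$$\rho_{n+1}=\rho_n+M_n,\qquad \varphi_n(x)=\tilde\varphi_n([x]^n)+\log\lambda([x_0]^n),\qquad \psi_n=\varphi_n-\varphi_{n-1}, \tag{10}$$

with $\varphi_0=0$. Write $\gamma_{n,V}$ for the Gibbs kernel of $\varphi_n$ evaluated at $X$. By (2) and (7), it gives the cells in $A_n^V$ the masses $\bar p_{n,V}/|\bar p_{n,V}|$, and within each cell it is proportional to $\lambda^V$.

**THEOREM 1.** *The interaction (10) has the following properties for every stationary $P$ on $\mathscr X^{\mathbb Z^d}$ and every nonempty finite $V$.*

*(a) Almost surely, $\gamma_{n,V}\to P(dx_V\mid X_{V^c})$ weakly along a set of integers of density one. This set may depend on the realization.*

*(b) If $P(dx_V\mid X_{V^c})$ is dominated, the whole sequence converges to it weakly almost surely.*

*(c) The sequence converges to it in total variation almost surely if and only if it is dominated by $\lambda^V$. The densities then also converge $\lambda^V$-almost everywhere.*

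*In particular, if $\mathscr X$ is countable, then for every stationary $P$,*

$$\gamma_{n,V}(a)\to P\{X_V=a\mid X_{V^c}\}\quad\text{for all finite }V\text{ and all }a\in\mathscr X^V,\text{ almost surely}.$$

PROOF. Let $Y=X_V$, and let $\mathscr F_n$ be generated by the $[X_v]^n$ with $v\in\Lambda_{\rho_n}\setminus V$. These fields increase and generate $\sigma(X_{V^c})$. Once $V\subset\Lambda_{\rho_n}$, every box of side $M_n$ that meets $V$ lies in $\Lambda_{\rho_{n+1}}$, so $\bar p_{n,V}$ is $\mathscr F_{n+1}$-measurable. Discard the finitely many earlier terms. By Lemma 3(i), the sequence $\{\bar p_{n,V}\}$ is competitive for $\ell_0$, and for $\ell_\mu$ whenever $\mu$ charges all cells. Lemma 1(ii) gives (a).

In (b), we may replace the dominating measure $\mu$ by $(\mu+\lambda^V)/2$, which charges all cells. Lemma 1(iii) shows that $|\bar p_{n,V}|\to1$ and that $\gamma_{n,V}(B)$ converges to $P\{X_V\in B\mid X_{V^c}\}$ for all $B\in\bigcup_j\mathscr G_j^V$. This proves (b).

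If $\mu=\lambda^V$ dominates, the density of $\gamma_{n,V}$ is $f_n/|\bar p_{n,V}|$ in the notation of Lemma 1(iii). This proves sufficiency in (c) and the convergence of the densities. Necessity holds because absolute continuity passes to limits in total variation. □

In case (c), let $f$ be the conditional density. Almost surely, for $\lambda^V$-almost every $a$, the energy series converges in $(-\infty,\infty]$:

$$\sum_n\sum_v\big[\psi_n(T^vX^a)-\psi_n(T^vX)\big]=\log\frac{f(X_V)}{f(a)}. \tag{11}$$

The usual definition of a weakly Gibbsian measure asks for almost sure absolute convergence. A universal interaction cannot achieve this, even where the right side of (11) is bounded.

**THEOREM 2.** *Let $\mathscr X=\{-1,1\}^2$ and write $X_v=(Y_v,Z_v)$. Consider any interaction whose truncated kernels at the origin converge almost surely to the conditional distribution under every stationary law. Let $\Delta_n$ be its $n$th truncated energy difference for changing $Z_0$ from $1$ to $-1$. There is a stationary law under which $|\lim_n\Delta_n|\le\log3$ almost surely, while $\sum_n|\Delta_{n+1}-\Delta_n|=\infty$ with positive probability.*

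PROOF. Let the $Y_v$ be independent fair signs. For distinct nonzero sites $s_1,s_2,\dots$, put $S_0(v)=0$ and

$$S_k(v)=S_{k-1}(v)+k^{-1}\big(\tfrac14-S_{k-1}(v)^2\big)Y_{v+s_k}.$$

This is a martingale in $[-\frac12,\frac12]$. Its limit satisfies $ES_\infty(v)^2\le\pi^2/96<\frac14$. So $|S_\infty(0)|<\frac12$ with positive probability, and on this event $\sum_k|S_k(0)-S_{k-1}(0)|=\infty$.

For $k\le\infty$, let $P_k$ be the stationary law under which the $Z_v$ are conditionally independent given $Y$, with means $S_k(v)$. By hypothesis $U_n=\tanh(\Delta_n/2)$ converges to $S_k(0)$ almost surely under $P_k$. In particular $|\lim\Delta_n|\le\log3$.

Having chosen $s_1,\dots,s_k$, choose $n_k>n_{k-1}$ such that

$$P_k\{|U_{n_k}-S_k(0)|>2^{-k}\}\le2^{-k}. \tag{12}$$

Choose $r_k>r_{k-1}$ so that this event depends only on $X_{\Lambda_{r_k}}$. Then choose $s_{k+1}$ with $|s_{k+1}|_\infty>|s_k|_\infty+2r_k$.

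The cubes $s_j+\Lambda_{r_k}$ with $j>k$ are disjoint from one another, from $\Lambda_{r_k}$, and from the cubes with $j\le k$. Given $Y$ outside the cubes with $j>k$, the variables $S_\infty(v)$, $v\in\Lambda_{r_k}$, are therefore independent with means $S_k(v)$. Hence $P_\infty$ and $P_k$ agree on $\Lambda_{r_k}$, and (12) holds under $P_\infty$. By the Borel–Cantelli lemma, $\{U_{n_k}\}$ has infinite variation with positive $P_\infty$-probability. Since $\tanh$ is Lipschitz, so does $\{\Delta_n\}$. □

## 5. Universal stationary laws

Let $\tilde Q_n$ be a stationary law on $A_n^{\mathbb Z^d}$ that charges all cylinders. Lift it to a law $Q_n$ on $\mathscr X^{\mathbb Z^d}$ by drawing each value independently from $\lambda$ conditioned on its cell. On a finite set $D$, this law has the density

$$q_n(x_D)=\tilde Q_n([x_D]^n)\big/\lambda^D([x_D]^n).$$

Given integers $\rho_n\uparrow\infty$, choose positive weights $w_n$ with sum 1 such that

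$$w_nq_n\le2^{-n}w_1q_1\quad\text{on }\mathscr X^{\Lambda_{\rho_{n+1}}},\qquad n\ge2. \tag{13}$$

This is possible because each density is positive and takes finitely many values. The inequality passes to marginals. Put $Q=\sum w_nQ_n$ and $q=\sum w_nq_n$, and condition by Bayes' rule:

$$Q(da\mid x_D)=\frac{q(a,x_D)}{q(x_D)}\,\lambda^V(da).$$

The series for $q$ converges uniformly on each $\mathscr X^D$. So, for every $x_D$, this kernel is the limit of the elementary conditional distributions given $[x_D]^j$ as $j\to\infty$. No choice on $Q$-null sets is involved.

**LEMMA 4.** *Fix a configuration $x$, sets $D_t\subset\Lambda_t\setminus V$ and probability measures $\kappa_n,\kappa$ on $\mathscr X^V$. Suppose that:*

*(i) for each $n$, $Q_n(\cdot\mid x_{D_t})=\kappa_n$ for all large $t$, and for all large $n$ this holds whenever $t\ge\rho_{n+1}$;*

*(ii) $\kappa_n\to\kappa$ weakly, or in total variation;*

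*(iii) for each $n$, either $\kappa_n=\kappa$ or $q_n(x_{D_t})/q_k(x_{D_t})\to0$ for some $k$.*

*Then $Q(\cdot\mid x_{D_t})\to\kappa$ in the same sense as in (ii).*

PROOF. The measure $Q(\cdot\mid x_{D_t})$ is the average of the $Q_n(\cdot\mid x_{D_t})$ with weights $w_nq_n(x_{D_t})/q(x_{D_t})$. Fix a large $n_0$. By (13), the indices $n>n_0$ with $\rho_{n+1}>t$ have total weight at most $2^{-n_0}$. Every other index $n>n_0$ contributes $\kappa_n$. Each $n\le n_0$ either has weight tending to zero or eventually contributes $\kappa$. Let $t\to\infty$ and then $n_0\to\infty$. □

In each application below, $\kappa$ is the true conditional distribution. Under every stationary law it is almost surely the weak limit of the Cesàro means of the $\kappa_n$. Condition (iii) can thus be stated without reference to $P$. By the ergodic decomposition, it suffices to verify (iii) almost surely for ergodic $P$.

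We use the following standard facts about a potential $\varphi$ on a finite alphabet [Georgii (1988), Chapters 3, 5 and 15].

- There is a stationary Gibbs measure $\tilde Q$, that is, a stationary law with conditional distributions $\gamma_V^\varphi$. Any such law charges all cylinders, and uniformly in $x$,
$$-\log\tilde Q(x_{\Lambda_t})=\sum_{v\in\Lambda_t}\varphi(T^vx)+|\Lambda_t|\operatorname{pr}(\varphi)+o(|\Lambda_t|).$$
- Every stationary $P$ has entropy rate $h(P)\le E\varphi+\operatorname{pr}(\varphi)$, with equality only if $P$ is a Gibbs measure for $\varphi$.
- If $d=1$ and $\varphi$ depends on $M$ consecutive coordinates, then $\tilde Q$ is unique and is a Markov chain of order at most $M$.

Take $\tilde Q_n$ to be a stationary Gibbs measure for $\tilde\varphi_n$, take $\rho_n$ from (10), and form $Q$ as above.

**THEOREM 3.** *The stationary law $Q$ has the following properties for every stationary $P$.*

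*(a) If $V$ is finite and $P(dx_V\mid X_{V^c})$ is dominated, then*
$$Q(dx_V\mid X_{\Lambda_t\setminus V})\to P(dx_V\mid X_{V^c})\quad\text{weakly }P\text{-almost surely}.$$
*The convergence is in total variation if $\lambda^V$ dominates, and hence for all $P$ and $V$ if $\mathscr X$ is countable.*

*(b) If $\mathscr X$ is finite and $P$ is ergodic, then $\limsup_t-|\Lambda_t|^{-1}\log Q(X_{\Lambda_t})\le h(P)$ almost surely.*

*(c) If $\mathscr X$ is finite and $d=1$, then $Q(x\mid X^{-t})\to P(x\mid X^-)$ for all $x$, $P$-almost surely.*

PROOF. For (a), use Lemma 4 with $D_t=\Lambda_t\setminus V$ and $\kappa_n=\gamma_{n,V}$. Condition (i) follows from the range of $\varphi_n$, and (ii) is Theorem 1. We verify (iii) for an arbitrary ergodic $P$.

By the ergodic theorem, $|\Lambda_t|^{-1}\log q_n(X_{\Lambda_t})$ converges almost surely to

$$e_n=-E\tilde\varphi_n([X]^n)-\operatorname{pr}(\tilde\varphi_n)-E\log\lambda([X_0]^n).$$

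Removing $V$ from $\Lambda_t$ changes the density by a factor bounded away from $0$ and $\infty$, so it does not affect this limit. Let $h_j$ be the entropy rate of $[X]^j$ and put $I_j=-h_j-E\log\lambda([X_0]^j)$.

By Lemma 3(ii), $e_k+2^{-k}$ is at least $m_k^{-d}$ times the relative entropy of the law of $[X_{C_k}]^k$ with respect to $\lambda^{C_k}$. Coarsening to level $j\le k$ can only decrease this relative entropy. Since $m_k\to\infty$,

$$\liminf_k e_k\ge I_j\quad\text{for every }j. \tag{14}$$

Now fix $n$. For $j\ge n$, the law of $[X]^j$ under $Q_n$ is a Gibbs measure on $A_j$ for the potential $\varphi_n-\log\lambda([x_0]^j)$. The first two facts above, applied to this potential, give $e_n\le I_j$. They also show that equality forces the conditional law of $[X_V]^j$ given $[X_{V^c}]^j$ under $P$ to be $\gamma_{n,V}$.

If equality holds for all $j\ge n$, martingale convergence yields $\gamma_{n,V}=P(dx_V\mid X_{V^c})$. Otherwise (14) provides $k$ with $e_k>e_n$, and then $q_n(X_{D_t})/q_k(X_{D_t})\to0$. This proves (iii), and hence (a).

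For finite $\mathscr X$ we have $I_j=\log|\mathscr X|-h(P)$. So (b) follows from (14) and $Q\ge w_kQ_k$.

For (c), take $D_t=\{-t,\dots,-1\}$ and $\kappa_n=Q_n(\cdot\mid X^{-M_n})$. The Markov property and the first fact give, for every stationary $P$,

$$E\ell_0(\kappa_n,X_0)=E\tilde\varphi_n+\operatorname{pr}(\tilde\varphi_n).$$

By the chain rule, $H(X_{C_n})\le\rho_n\log|\mathscr X|+m_nH(X_0\mid X^{-\rho_n})$. Lemma 3 therefore yields

$$E\ell_0(\kappa_n,X_0)\le H(X_0\mid X^{-\rho_n})+2^{1-n}.$$

Since $M_n\le\rho_{n+1}$, Lemma 1(i) shows that $\kappa_n\to P(\cdot\mid X^-)$. This gives condition (ii) of Lemma 4, and (i) is the Markov property. For ergodic $P$ we have $t^{-1}\log q_n(X^{-t})\to e_n$. As before, either some $e_k$ exceeds $e_n$ or $P$ is a Gibbs measure for $\varphi_n$. In the second case $P=Q_n$ by uniqueness. Thus (iii) holds as well. □

For prediction alone there is no compatibility constraint, so we can average probabilities instead of energies. This removes the need for domination. The averaging device is that of Bailey (1976); see also Morvai, Yakowitz and Algoet (1997).

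**THEOREM 4.** *For every Polish space $\mathscr X$ there is a stationary law $Q'$ on $\mathscr X^{\mathbb Z}$, a countable mixture of Markov chains of finite order, such that for every stationary $P$,*

$$Q'(dx\mid X^{-t})\to P(dx\mid X^-)\quad\text{weakly }P\text{-almost surely}.$$

PROOF. We define a new sequence $\rho_n$, starting from $\rho_1=1$. At stage $n$ put $y_i=[X_i]^n$, $c_i=(y_{i-\rho_n},\dots,y_{i-1})$ and $\mathscr F_n=\sigma(c_0)$. Let $J=|A_n|^{\rho_n+1}$, choose $N\ge1$ with $J\log(N+1)\le2^{-n}N$, and put $\rho_{n+1}=\rho_n+N$. Define

$$p^{(s)}(y)=\frac{1+\#\{-s\le i<0:\ c_i=c_0,\ y_i=y\}}{|A_n|+\#\{-s\le i<0:\ c_i=c_0\}},\qquad p_n=\frac1N\sum_{s=0}^{N-1}p^{(s)}.$$

Then $p_n$ is positive and $\mathscr F_{n+1}$-measurable. We claim that

$$-E\log p_n([X_0]^j)\le H([X_0]^j\mid\mathscr F_n)+2^{-n},\qquad j\le n. \tag{15}$$

Hold $c_0,\dots,c_{N-1}$ fixed, and let $\pi$ be the law on $A_n^N$ obtained by running Laplace's rule separately in each context. By (6), applied in each context, $\pi\ge(N+1)^{-J}\bigotimes_s b_{c_s}$ for any probability vectors $b_c$. This inequality is preserved when letters are merged into atoms of $\mathscr G_j$. The probability that the rule gives to such an atom depends only on the merged past letters and the contexts. Hence

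$$\prod_{s<N}(p^{(s)}\circ T^s)([X_s]^j)\ge(N+1)^{-J}\prod_{s<N}b_{c_s}([X_s]^j).$$

Take $b_c$ to be the conditional law of $y_0$ given $c_0=c$. Taking logarithms and expectations, and using stationarity and Jensen's inequality, we obtain (15).

Let $\tilde Q_n$ be the stationary Markov chain with kernel $p_n$, and form the mixture $Q'$ using (13). Let $\kappa_n$ be the kernel of the lifted chain, evaluated at $X^-$. Condition (i) of Lemma 4 holds with $D_t=\{-t,\dots,-1\}$. By (15) and Lemma 1(i), applied to $[X_0]^j$ for each $j$, we have $\kappa_n\to P(dx\mid X^-)$ weakly almost surely. This is (ii).

For (iii), let $P$ be ergodic. Then $t^{-1}\log q_n(X^{-t})$ converges almost surely to

$$e_n=E\log\big\{p_n([X_0]^n)/\lambda([X_0]^n)\big\}.$$

Fix $n$. For $k>n$, let $\delta_k$ be the expected relative entropy on $\mathscr G_k$ of $P(dx\mid\mathscr F_k)$ with respect to $\kappa_n$. This is the relative entropy of two fixed joint laws of $(X^-,X_0)$ restricted to increasing fields, so $\delta_k$ is nonnegative and nondecreasing. Applying (15) at stage $k$ with $j=k$ gives

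$$e_k\ge e_n+\delta_k-2^{-k}.$$

If some $\delta_k$ is positive, then $e_k>e_n$ for large $k$. If all the $\delta_k$ vanish, then $\kappa_n=P(dx\mid X^-)$ by martingale convergence. So (iii) holds, and Lemma 4 completes the proof. □

The scales $\rho_n$ grow very rapidly, and we claim no rate of convergence. For undominated fields on an uncountable alphabet, we do not know whether some interaction avoids the exceptional truncations in Theorem 1(a), or whether one stationary law interpolates all such fields.
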